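# Can More Heads Keep an Attention Sink Robust? An Exact Head–Norm Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

To keep an attention sink against $m$ competing tokens, one softmax head needs query norm asymptotic to $\tau\log m/(\gamma_0-2\rho)$. Here $\tau$ is the temperature, $\rho$ the key-error radius and $\gamma_0$ the nominal key separation. A layer can subtract one head from another, so this cost need not apply to it. We determine how far the cost falls for a linear combination of heads reading the same keys. We assume that all competitor keys range over one compact convex set, that $0<2\rho<\gamma_0$, and that the confidence is fixed above one half.

Our first theorem shows that, as $m\to\infty$, using $m^{h+o(1)}$ heads with arbitrary real output weights multiplies the required norm by exactly $e^{-2h}$, for $0\le h\le\operatorname{artanh}(2\rho/\gamma_0)$. In particular, subpolynomially many heads do not improve even the leading constant. Our second theorem gives the whole trade-off when the nominal competitor set is a ball or a point. For a point, a constant query norm requires $m^{\eta+o(1)}$ heads, where $\eta=\operatorname{artanh}(2\rho/\gamma_0)+\rho/(\gamma_0+2\rho)$, although two heads suffice when $\rho=0$. The same exponents govern the *logarithm* of the total output weight, however many heads are used. The upper and lower bounds both come from the complex zeros of the softmax denominator.

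## 1 Introduction

An attention sink is a token that absorbs much of the attention in a transformer (Xiao et al., 2024). Anonymous (2026) computed the least query norm at which one head keeps a sink under every admissible key error. That norm is logarithmic in the context length and diverges as the error radius approaches half the key separation. Their analysis leaves multiple heads to future work.

Several heads can do something that one cannot. Their output weights may be negative, so attention leaked to competitors can be cancelled. Differential attention is built on this idea (Ye et al., 2025). If the competitor keys coincide and are exact, two heads of arbitrarily small norm produce a perfect sink at any given context length. The usual dispersion argument (Veličković et al., 2025) does not prevent this, because it says nothing once the output weights are large.

Key errors change the problem, since one cancellation must now work for every realization of the keys. We ask:

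*By how much can $H$ heads with unrestricted output weights lower the query norm needed for a robust sink?*

We answer this with **complex analysis**. Combining soft heads into a sharp one amounts to extrapolating softmax in the query, and the zeros of its denominator limit that extrapolation. Our contributions concern competitors with a common uncertainty set, in the limit of long contexts.

- **Matching bounds along one direction.** We construct layers by interpolation in a zero-free region. We prove that no choice of queries and weights has a better exponent (Section 3).
- **A head–norm law.** For $0<2\rho<\gamma_0$ and $0\le h\le\operatorname{artanh}(2\rho/\gamma_0)$, the critical norm with $m^{h+o(1)}$ heads is asymptotic to $e^{-2h}$ times the single-head value. This holds in every finite-dimensional normed space (Section 4).
- **A phase diagram down to constant norm.** For balls and points, we find the exact exponent of the head count throughout the subcritical range. We also show that key errors, separate normalization and the common uncertainty set each matter (Section 5).

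## 2 Problem Formulation

This section extends the model of Anonymous (2026) from a head to a layer. Appendix A lists the classical tools we use.

Keys lie in a finite-dimensional real normed space $V$ with closed unit ball $\mathbb B$. Queries lie in $V^*$, with the dual norm $\|\cdot\|_*$. Fix $\tau>0$ and $\varepsilon\in(0,1/2)$. Logarithms are natural.

**Assumption 2.1 (Heads with shared keys).** For a sink key $b_0$ and competitor keys $b_1,\dots,b_m$, let $p(q)\in\mathbb R^{m+1}$ be the softmax of the scores $\langle q,b_i\rangle/\tau$. A *layer* consists of queries $q_1,\dots,q_H$ and real output weights $c_1,\dots,c_H$. Its *effective attention* is
$$w=\sum_{j=1}^H c_j\,p(q_j).$$
Its *norm* is $\max_j\|q_j\|_*$, and its *total weight* is $\|c\|_1=\sum_j|c_j|$. The layer may depend on $m$ and on the uncertainty sets, but not on the realized keys.

**Assumption 2.2 (Exchangeable product uncertainty).** Fix $k_s\in V$, a nonempty compact convex set $\mathcal C\subset V$, and $\rho\ge0$. Keys are admissible if $b_0\in k_s+\rho\mathbb B$ and $b_i\in\mathcal C+\rho\mathbb B$ for every $i\ge1$. Put $\gamma_0=\operatorname{dist}(k_s,\mathcal C)$ and $\gamma=\gamma_0-2\rho$.

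**Definition 2.3 (Robust sink of a layer).** Let $e_0$ be the coordinate vector of the sink. A layer is *robust* if $\|w-e_0\|_1\le2\varepsilon$ for all admissible keys. The *critical norm* $R_H(m)$ is the infimum of the norms of robust layers with at most $H$ heads.

*Remark 2.4 (One head).* If $H=1$ and $c_1=1$, then $\|w-e_0\|_1=2(1-p_0)$. Robustness is then the condition $p_0\ge1-\varepsilon$ of Anonymous (2026). For $\gamma>0$, their Corollary 4.3 gives the threshold
$$R_{\rm crit}(m)=\frac{\tau}{\gamma}\log\frac{m(1-\varepsilon)}{\varepsilon}.\tag{1}$$

*Remark 2.5 (Scope).* Matrix output weights do not help. Suppose $\sum_jO_j\sum_ip_i(q_j)v_i$ is within $2\varepsilon$ of $v_0$ for all admissible keys and all values $v_i$ in a unit ball. Take $v_i=\pm v$ for a unit vector $v$, and apply a norming functional $v^*$ of $v$. This gives a robust layer with $c_j=v^*(O_jv)$. Different linear key projections are covered by treating the common token representation as the key.

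## 3 Head Count Along One Direction

This section solves a scalar problem to which the general one will reduce. Set $\tau=1$, and fix $0<\gamma<\Gamma$ and $0<D\le\Gamma-\gamma$. A gap vector $g\in\mathbb R^m$ is *admissible* if its coordinates lie in a common subinterval of $[\gamma,\Gamma]$ of length $D$. For a scalar query $q$, put
$$Z_g(q)=1+\sum_{i=1}^me^{-qg_i},\qquad p(q;g)=\frac{(1,e^{-qg_1},\dots,e^{-qg_m})}{Z_g(q)}.$$
Layers and robustness are defined as before.

Let $\omega(x)=D$ for $x<1/\Gamma$ and $\omega(x)=1/x$ for $x\ge1/\Gamma$. Define
$$\eta(r):=\frac12\int_r^{1/\gamma}\omega(x)\,dx=\begin{cases}\dfrac12\log\dfrac1{\gamma r},&1/\Gamma\le r\le1/\gamma,\\[2mm]\dfrac12\log\dfrac\Gamma\gamma+\dfrac D2\Big(\dfrac1\Gamma-r\Big),&0\le r\le1/\Gamma.\end{cases}\tag{2}$$
In both propositions, $R=R(m)$ is bounded below by a positive constant, and $R/\log m\to r\in[0,1/\gamma)$.

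**Proposition 3.1 (Construction).** *There are robust scalar layers of norm at most $R$ for which both $H$ and $\log\|c\|_1$ are at most $m^{\eta(r)+o(1)}$.*

*Remark 3.2.* Near $\operatorname{Re}q=x\log m$, every admissible $Z_g$ is zero-free in a channel of half-width about $\pi/\omega(x)$. For small $x$, the nearest zeros come from two groups of competitors cancelling each other. For larger $x$, they come from competitors cancelling the sink. The hyperbolic length of this channel between $R$ and the single-head threshold is about $\eta(r)\log m$. Interpolation across it uses a number of nodes exponential in that length. Appendix B contains the proof.

**Proposition 3.3 (Lower bound).** *Every sequence of robust scalar layers of norm at most $R$ satisfies*
$$\min\{H,\ \log\|c\|_1\}\ge m^{\eta(r)-o(1)}.$$

*Remark 3.4.* Dispersion gives only $\|c\|_1\ge m^{1-\gamma r-o(1)}$ and no bound on $H$. Lower bounds for general analytic continuation do not apply directly either, because a layer only has to extrapolate softmax functions. We instead encode the layer by the rational function $\sum_jc_j/(z-q_j)$. Moving a few keys lets us isolate one zero of $Z_g$ and bound this function there. The zeros line the channel, so the bound forces the function to have high degree and enormous residues. Appendix C contains the proof.

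## 4 The Head–Norm Law

We now return to arbitrary key spaces. The first branch of (2) does not depend on $D$ or $\Gamma$, which leads to a law that does not depend on the shape of $\mathcal C$.

**Theorem 4.1 (Head–norm law).** *Under Assumptions 2.1 and 2.2, suppose $0<2\rho<\gamma_0$. Let $H_m=m^{h+o(1)}$ be positive integers, with $h\ge0$ fixed.*

*(i) Exact critical norm. If $h\le\operatorname{artanh}(2\rho/\gamma_0)$, then*
$$\lim_{m\to\infty}\frac{R_{H_m}(m)}{\tau\log m}=\frac{e^{-2h}}{\gamma_0-2\rho}.\tag{3}$$

*(ii) Weight budget. In the same range of $h$, the limit is unchanged if the number of heads is unrestricted and we require $\log\|c\|_1\le H_m$ instead.*

*(iii) General upper bound. For every $h\ge0$, the upper limit in (3) is at most $e^{-2h}/\gamma$. This bound also holds for arbitrary compact convex key sets $A,B_1,\dots,B_m$ inside a fixed bounded set, provided $\operatorname{dist}(A,\operatorname{conv}\bigcup_iB_i)\ge\gamma$.*

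*Remark 4.2.* Taking $h=0$ shows that (1) is asymptotically optimal among all layers with $m^{o(1)}$ heads. It is also optimal among layers with any number of heads and total weight $\exp(m^{o(1)})$. Polynomially many heads do improve it. For example, if $\gamma_0/6\le\rho<\gamma_0/2$, halving the norm takes $m^{(\log2)/2+o(1)}$ heads, where $(\log 2)/2\approx0.347$. Appendix D contains the proof.

## 5 Quantization–Context–Head Phase Diagram

This section follows the trade-off down to constant query norm when $\mathcal C$ is a ball.

**Theorem 5.1 (Phase diagram).** *Under Assumptions 2.1 and 2.2, let $\rho>0$, and let $\mathcal C$ be a closed ball of radius $\sigma\ge0$.*

*(i) Feasibility boundary. If $2\rho\ge\gamma_0$, no layer is robust.*

*(ii) Exact exponent. If $2\rho<\gamma_0$, define $\eta$ by (2) with*
$$\gamma=\gamma_0-2\rho,\qquad\Gamma=\gamma_0+2\sigma+2\rho,\qquad D=2\sigma+2\rho.$$
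*Let $R(m)$ be bounded below by a positive constant, with $R(m)/(\tau\log m)\to r\in[0,1/\gamma)$. Among robust layers of norm at most $R(m)$, the least $H$ and the infimum of $\log\|c\|_1$ are both $m^{\eta(r)+o(1)}$. One sequence of layers attains both exponents.*

*(iii) Constant norm. In particular, if $2\rho<\gamma_0$, $\sigma=0$ and the norm bound is a positive constant, the exponent is*
$$\eta(0)=\operatorname{artanh}\frac{2\rho}{\gamma_0}+\frac{\rho}{\gamma_0+2\rho}.\tag{4}$$

*Remark 5.2.* The exponent (4) is asymptotic to $3\rho/\gamma_0$ as $\rho\to0$. It is about $0.716$ at $\rho=\gamma_0/4$, and it diverges logarithmically at the boundary. Thus, at constant norm, the inverse-gap divergence of (1) reappears in the exponent of the head count. Appendix D contains the proof.

The next proposition identifies where the cost comes from.

**Proposition 5.3 (Role of the hypotheses).** *Fix $R>0$.*

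*(i) Exact keys. If $\rho=0$ and $\mathcal C$ is a point other than $k_s$, then for each $m$, two heads of norm at most $R$ achieve $w=e_0$.*

*(ii) One normalization. Under Assumption 2.2 with $0<2\rho<\gamma_0$, there is a linear combination $\mathcal K(b)$ of $O(\log m)$ functions $e^{\langle q,b\rangle/\tau}$ with $\|q\|_*\le R$ that has the following property. It is nonnegative on admissible keys, and always $\mathcal K(b_0)/\sum_{i=0}^m\mathcal K(b_i)\ge1-\varepsilon$.*

*(iii) Unequal competitor sets. In $V=\mathbb R$, take nominal sink key $0$, one competitor at $1$ and the others at $-1$, each with error radius $\rho<1/6$. For every $m\ge2$ and every $\varepsilon$, some layer is robust, although the sink lies in the convex hull of its competitors.*

*Remark 5.4.* By (i) and (ii), the polynomial cost arises from key uncertainty together with the separate denominator of each head. By (iii), the convex-hull criterion of Anonymous (2026, Corollary 4.5) does not extend to layers in general. Appendix E contains the proof.

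## 6 Conclusion and Discussion

### 6.1 Conclusion

For exchangeable competitors and positive key error, the single-head critical norm stays asymptotically optimal for layers with subpolynomially many heads. Beyond that point, heads buy query norm at the exact rate (3), within the range stated there. For balls, (2) gives the remainder of the trade-off.

### 6.2 Discussion

**Consequences for audits.** A single-head audit could be questioned on the ground that other heads might repair a failing one. In our model, repairing a constant-factor shortfall in norm takes polynomially many heads and total weight $\exp(m^{\Omega(1)})$. The construction therefore marks a limit of expressivity and is not a practical design.

**Limitations and future work.** The results are asymptotic, with the geometry and confidence fixed. They concern one layer with a linear read-out, and values that vary independently of the keys. For general $\mathcal C$ and $h>\operatorname{artanh}(2\rho/\gamma_0)$, we obtain bounds but no exact law. The feasibility boundary for unequal competitor sets remains open, as do depth and nonlinear read-outs.

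## A Complex-Analytic Preliminaries

Write $L=\log m$ and $\mathrm i=\sqrt{-1}$. Throughout the proofs, $m$ is sufficiently large. The letter $C$ denotes positive constants that may change between occurrences. They depend only on fixed parameters, never on $m$ or the layer.

We use the maximum principle, Cauchy's estimates, Jensen's formula, Harnack's inequality, Brouwer's fixed-point theorem and the following standard facts (Borwein & Erdélyi, 1995; Ransford, 1995).

**Sectors.** If the arguments of finitely many complex numbers lie in an interval of length $\alpha<\pi$, the modulus of their sum is at least $\cos(\alpha/2)$ times the sum of their moduli.

**Polynomials.** Let $P$ have degree at most $J$, with $|P|\le M$ on a segment of length $\ell$. Markov's inequality gives $|P'|\le2J^2M/\ell$ on the segment. The Bernstein–Walsh inequality gives $|P|\le M(1+4d/\ell)^J$ within distance $d$ of its midpoint.

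**Hyperbolic distance.** The unit disc carries the metric $2|dz|/(1-|z|^2)$, which conformal maps transfer to bounded simply connected domains. Holomorphic maps do not increase it. Two points $z,z'$ of the disc at distance $d$ satisfy $|z-z'|/|1-\bar zz'|=\tanh(d/2)$.

## B Proof of Proposition 3.1

*Proof.* Fix $\delta\in(0,1)$, and put $\alpha=\pi-\delta$, $s=\cos(\alpha/2)$ and $b=\log(2/s)$.

**Step 1: A zero-free domain.** Let $\Omega$ consist of the points $q=t+\mathrm iy$ with $|t|<2L/\gamma$ that satisfy at least one of
$$\text{(a)}\ \ |y|<\frac{\alpha t}{L+b},\qquad\qquad\text{(b)}\ \ t<\frac{L-b}\Gamma\ \text{ and }\ |y|<\frac\alpha D.$$
It is the union of two overlapping open convex sets, so it is simply connected. It lies in a disc of radius $CL$. We claim that, for every admissible $g$,
$$\|p(q;g)\|_1=Z_g(t)/|Z_g(q)|\le3/s\qquad(q\in\Omega).\tag{5}$$

In case (a), the terms with $g_i>(L+b)/t$ have total modulus at most $s/2$. The other terms, including the constant $1$, have total modulus $A\ge1$ and lie in a sector of angle $\alpha$. Hence $|Z_g(q)|\ge sA-s/2\ge sA/2$.

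In case (b), the competitor terms have total modulus $A\ge2/s$ and lie in a sector of angle $\alpha$. Hence $|Z_g(q)|\ge sA-1\ge sA/2$. In both cases $Z_g(t)\le3A/2$, which proves (5).

**Step 2: Hyperbolic length.** Put $q_*=(L+\log(2/\varepsilon))/\gamma$, so that $\|p(q_*;g)-e_0\|_1\le\varepsilon$. For $t\in[0,q_*]$, let $v=(1-\delta)\alpha/\omega(t/L)$. The map
$$z\mapsto t+\frac{4v}\pi\operatorname{artanh}\big((1-\delta)z\big)$$
sends the unit disc into a rectangle centred at $t$, of half-height $v$ and bounded length. This rectangle lies in $\Omega$ unless $|t-L/\Gamma|\le C$. The hyperbolic density at $t$ is therefore at most
$$\frac{\pi}{2(1-\delta)v}=\frac{\pi\,\omega(t/L)}{2(1-\delta)^2\alpha}.$$
At the exceptional $t$, the domain contains a disc of fixed radius about $t$, so the density is bounded there too. Put $R_0=\min\{R,1\}$. Integration shows that every point of $[R-R_0,R]$ is within hyperbolic distance
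$$d=\frac{\pi\,\eta(r)L}{(1-\delta)^2\alpha}+o(L)$$
of $q_*$.

**Step 3: Interpolation.** Take $H=\lceil e^d\log(3/(s\varepsilon))\rceil$ and $q_j=R-jR_0/H$ for $1\le j\le H$. Let $\phi$ map $\Omega$ conformally onto the unit disc, with $\phi(q_*)=0$. The points $z_j=\phi(q_j)$ satisfy $0<|z_j|\le1-e^{-d}$. Define
$$B(z)=\prod_j\frac{z-z_j}{1-\bar z_jz},\qquad c_j=-\frac{B(0)}{z_jB'(z_j)}.$$
For $F=p(\phi^{-1}(\cdot);g)$, the residue theorem gives
$$F(0)-\sum_jc_jF(z_j)=\lim_{a\uparrow1}\frac1{2\pi\mathrm i}\oint_{|z|=a}\frac{B(0)F(z)}{zB(z)}\,dz.$$
By (5), the $\ell_1$ norm of the right side is at most $(3/s)|B(0)|\le(3/s)\exp(-He^{-d})\le\varepsilon$. The $c_j$ do not depend on $g$, and $F(0)$ and the $F(z_j)$ are real. Replacing each $c_j$ by its real part therefore gives a robust layer.

Since $\Omega$ lies in a disc of radius $CL$, we have $|z_l-z_j|/|1-\bar z_lz_j|\ge R_0/(CHL)$ for $l\ne j$. Thus $|c_j|\le(CHL/R_0)^H$, and $\log\|c\|_1\le CH\log(HL)$. As $\delta>0$ was arbitrary, the proposition follows. □

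## C Proof of Proposition 3.3

*Proof.* Put $K=\min\{H,\log(e+\|c\|_1)\}$. Since $\eta(r)>0$, it suffices to rule out
$$K\le m^{\eta(r)-2\delta}\tag{6}$$
for a fixed $\delta>0$ and infinitely many $m$. Suppose that (6) holds for robust layers along such a sequence.

Choose $\vartheta\in(\pi,4\pi/3]$, $x_1\in(\max\{r,1/\Gamma\},1/\gamma)$ and $\kappa\in(0,1/2]$ so that $x_1\gamma<1-\kappa$ and
$$\frac{\pi^2}{2\vartheta^2}\int_{[r,x_1]\setminus[(1-\kappa)/\Gamma,\,1/\Gamma]}\omega(x)\,dx\ge\eta(r)-\delta.\tag{7}$$
Then choose $y_1\ge\vartheta/D$ with $x_1(\gamma+\vartheta/y_1)\le1-\kappa$.

Define
$$\Lambda f=\sum_jc_jf(q_j),\qquad S(z)=\sum_j\frac{c_j}{z-q_j}.$$
If $f$ is holomorphic on and inside a contour surrounding the queries, then
$$\Lambda f=\frac1{2\pi\mathrm i}\oint f(z)S(z)\,dz.\tag{8}$$
Let $\mathcal Z$ be the set of all zeros of all $Z_g$, where $g$ is admissible and has at least $m/4$ equal coordinates. By the sector bound, these zeros satisfy $|\operatorname{Im}z|\ge\pi/\Gamma$. Hence
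$$N:=\max\Big\{1,\ \sup_{\mathcal Z}|S|\Big\}$$
is finite. We will locate many zeros, bound $S$ in terms of $N$, bound $N$, and then show that the sink receives almost no attention.

**Step 1: A supply of zeros.** The set $\mathcal Z$ contains:

- **(Z1)** every $(L+(2n+1)\pi\mathrm i)/g_*$ with $n\in\mathbb Z$ and $g_*\in[\gamma,\Gamma]$;
- **(Z2)** every $z=xL+\mathrm iy$ for which $\ell:=\vartheta/|y|\le D$ and $-(1-\kappa)/\ell\le x\le(1-\kappa)/(\gamma+\ell)$.

For (Z1), take all gaps equal to $g_*$.

For (Z2), let $\mu_-$ and $\mu_+$ be the minimum and maximum of $|e^{-zt}|$ over $t\in[\gamma,\gamma+\ell]$. Put $\mu=\max\{1,\mu_+\}$. For either sign of $x$, the conditions in (Z2) give
$$m\mu_-\ge m^\kappa\mu.\tag{9}$$
For $l=0,1,2$, put $G_l=\gamma+l\ell/2$, $\zeta_l=e^{-zG_l}$ and $\theta_l=\zeta_l/|\zeta_l|$. Consecutive $\theta_l$ make the angle $\vartheta/2$. Therefore $\sum_l\lambda_l\theta_l=0$ for the positive numbers $(\lambda_0,\lambda_1,\lambda_2)=(1,-2\cos(\vartheta/2),1)$, each at most $1$.

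Given a complex $\xi$ with $|\xi|\le8\mu$, write $\xi-1=\alpha_0\theta_0+\alpha_1\theta_1$ with real $|\alpha_l|\le C\mu$. Set $\alpha_2=0$ and
$$n_l=(\alpha_l+A\lambda_l)/|\zeta_l|,$$
where $A$ is determined by $\sum_ln_l=m$. By (9), $\sum_l|\alpha_l|/|\zeta_l|\le m/2$, so $A\ge m\mu_-/6\ge m^\kappa\mu/6$. The $n_l$ are thus positive and continuous in $\xi$. They satisfy $1+\sum_ln_l\zeta_l=\xi$.

To convert these real counts into tokens, let $\chi(t)=\min\{1,\max\{0,t\}\}$ and
$$g_i(\xi)=\gamma+\frac\ell2\big[\chi(i-n_0)+\chi(i-n_0-n_1)\big].$$
This vector is admissible and continuous in $\xi$. After at most two tokens are set aside, all gaps belong to $\{G_0,G_1,G_2\}$, and the number at $G_l$ is within $2$ of $n_l$. Hence $|Z_{g(\xi)}(z)-\xi|\le8\mu$.

The map $\xi\mapsto\xi-Z_{g(\xi)}(z)$ therefore has a fixed point in the disc $|\xi|\le8\mu$. At that point $Z_{g(\xi)}(z)=0$. At least $(m-2)/3\ge m/4$ gaps coincide, which proves (Z2).

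**Step 2: Control outside a rectangle.** Let $u=\max\{0,\log(|S|/N)\}$. This function is subharmonic away from the queries, and it vanishes on $\mathcal Z$ and near infinity. Let $\mathcal T$ be the open $d_0$-neighbourhood of $[-R,R]$, where $d_0=1/(4\Gamma)$. We first show that
$$u\le U:=CK\log L\qquad\text{outside }\mathcal T.\tag{10}$$

If $K=\log(e+\|c\|_1)$, this follows from $|S|\le\|c\|_1/d_0$. If $K=H$, consider the polynomial $S(z)\prod_j(z-q_j)$, of degree less than $H$. It is bounded by $N(CL)^H$ on the segment (Z1) with $n=0$, whose length is at least $L/C$. Bernstein–Walsh gives a bound of the same form on $\partial\mathcal T$. There each factor $|z-q_j|$ is at least $d_0$. The maximum principle now gives (10).

For $t\ge R+d_0$, put $M(t)=\sup_{\operatorname{Re}z\ge t}u(z)$. This is nonincreasing, and it equals the supremum over the line $\operatorname{Re}z=t$. Suppose that, in the slab $t<\operatorname{Re}z<t+2\sqrt L$, each component of $\{u>0\}$ lies in a horizontal strip of half-width $v$. Put $k=\pi^2/(2\vartheta v)$, so that $kv<\pi/2$. On a component whose strip is centred at height $y_0$, compare $u$ with the positive harmonic function
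$$M(t)\,\frac{\cosh\big(k(\operatorname{Re}z-t-\sqrt L)\big)\cos\big(k(\operatorname{Im}z-y_0)\big)}{\cosh(k\sqrt L)\cos(kv)}.$$
This function is at least $M(t)$ on the parts of the component's boundary that lie on the sides of the slab. On the rest of that boundary, $u=0$. Evaluating on the middle line yields
$$M(t+\sqrt L)\le C\exp\Big(-\frac{\pi^2\sqrt L}{2\vartheta v}\Big)M(t).\tag{11}$$

Write $t=xL$. We can take $v=\vartheta/\omega(x)$ in each of two cases.

- If the slab lies in $0\le\operatorname{Re}z/L\le(1-\kappa)/\Gamma$, then (Z2) gives $u=0$ whenever $|\operatorname{Im}z|\ge\vartheta/D$.
- If it lies in $1/\Gamma\le\operatorname{Re}z/L\le x_1$, then (Z2) gives $u=0$ whenever $|\operatorname{Im}z|\ge y_1$. By (Z1), $u$ also vanishes on the lines $\operatorname{Im}z=(2n+1)\pi\operatorname{Re}z/L$. Each component lies between two consecutive such lines, with $|n|\le C$. Its vertical extent is at most $2\pi x+O(L^{-1/2})\le2\vartheta x$.

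Iterate (11) in steps of $\sqrt L$, using monotonicity to pass over the omitted interval and the endpoints. There are $O(\sqrt L)$ steps, so the constants contribute $m^{o(1)}$. The exponents form a Riemann sum for (7). With (6) and (10), we obtain
$$M(x_1L)\le U\,m^{-\eta(r)+\delta+o(1)}\le1.$$

The same argument applies to left half-planes. For a slab extending left from $\operatorname{Re}z=-xL$, with $x\ge\max\{r+1,1/D\}$, (Z2) permits $v=4\vartheta x$. Since $\int^\infty dx/x$ diverges, there is a constant $X>r$ such that $u\le1$ on $\operatorname{Re}z\le-XL$.

Finally, put $y_2=\max\{y_1,2\vartheta X\}$. By (Z2), $u=0$ when $-XL\le\operatorname{Re}z\le x_1L$ and $|\operatorname{Im}z|\ge y_2$. Thus $|S|\le eN$ on the boundary and exterior of the rectangle
$$\mathcal R=[-XL,x_1L]+\mathrm i[-y_2,y_2].$$
By (8), every $f$ holomorphic near $\mathcal R$ satisfies
$$|\Lambda f|\le CLN\max_{\mathcal R}|f|.\tag{12}$$
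Put $\varrho=2e\max_{\mathcal R}|z|=\Theta(L)$. The maximum principle applied to $zS(z)$ also gives
$$|S(z)|\le N/2\qquad(|z|\ge\varrho).\tag{13}$$

**Step 3: Isolating one zero.** We prove that $\log N\le CL^2$. Fix $z\in\mathcal Z$ with $|z|<\varrho$. Choose an admissible $g$ with $Z_g(z)=0$ and with at least $m/4$ gaps equal to some $g_*$. Put $Y(q)=e^{qg_*}Z_g(q)$. Then $Y(0)\ge1$, and $|Y|\le e^{CL}$ on $|q|\le9\varrho$.

*A polynomial that cancels the other zeros.* List the zeros of $Y$ in $|q|\le2\varrho$ as $z_1,\dots,z_n$, with multiplicity. Jensen's formula gives $n\le CL$. Set
$$\Pi(q)=\prod_{l=1}^n\frac{q-z_l}\varrho,\qquad G=Y/\Pi.$$
Since $|\Pi|\ge1$ on $|q|=9\varrho$, the entire function $G$ is bounded by $e^{CL}$ on that disc. It has no zeros in $|q|\le2\varrho$, and $|G(0)|\ge2^{-n}$. Harnack's inequality gives $|G|\ge e^{-CL}$ on $|q|\le\varrho$.

Let $\widehat G$ be the Taylor polynomial of $G$ at $z$, of degree $n'$. Define
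$$P(q)=\frac{\Pi(q)\widehat G(q)}{z-q},\qquad E(q)=\frac{\widehat G(q)-G(q)}{(z-q)G(q)}.$$
Then $P$ is a polynomial, $E$ is holomorphic on $|q|<2\varrho$, and
$$\frac{P(q)}{Y(q)}=\frac1{z-q}+E(q).\tag{14}$$
Cauchy's estimates on the disc of radius $8\varrho$ about $z$ give $|E|\le e^{CL}4^{-n'}$ on $|q|\le\varrho$. Choose $n'=O(L)$ so that this is at most $1/m$. The degree of $P$ is then at most $C_1L$, for a constant $C_1\ge1$. Its values on $|q|\le\varrho$, and hence its coefficients, are at most $e^{CL}$ in modulus.

*Moments from key perturbations.* Fix $1\le k\le C_1L$. The gaps at $g_*$ can move by $D/2$ in at least one direction while $g$ stays admissible. Move $k+1$ of them in that direction to $g_*\pm tl/k$, for $l=0,\dots,k$, and call the result $g(t)$. Let $f(t)$ be the sum of their effective attention weights with coefficients $(-1)^l\binom kl2^{-k}$. Then
$$f(t)=\Lambda\!\left[\frac{e^{-qg_*}}{Z_{g(t)}(q)}\Big(\frac{1-e^{\mp qt/k}}2\Big)^k\right]=\Big(\frac{\pm t}{2k}\Big)^k\Lambda\big(q^k/Y\big)+O(t^{k+1})\tag{15}$$
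as $t\to0$. With $t_0=L^{-2}$, robustness gives $|f|\le1$ on $[0,t_0]$.

For complex $|t|\le t_0$ and $q\in\overline{\mathcal T}$, we have $|\operatorname{Im}(qg_i(t))|\le d_0\Gamma+(R+d_0)t_0\le1$. The sector bound shows that the bracket in (15) is holomorphic and has modulus at most $2$. By (8) and (10), $|f|\le W:=CLNe^U$ on $|t|\le t_0$.

Put $J=\lceil\log_2W\rceil+\lceil C_1L\rceil$. The degree-$J$ Taylor polynomial of $f$ differs from $f$ by at most $1$ on $[0,t_0/2]$. It is therefore bounded by $2$ there. Applying Markov's inequality $k$ times bounds its $k$th coefficient by $2(4J^2/t_0)^k/k!$. By (15),
$$|\Lambda(q^k/Y)|\le2(8eJ^2L^2)^k.\tag{16}$$
This also holds for $k=0$, since $\Lambda(1/Y)$ is the effective weight of one competitor.

*Closing the estimate.* Apply $\Lambda$ to (14), using (16) for $P/Y$ and (12) for $E$. This gives
$$|S(z)|\le J^{CL}+CLN/m.$$
The bound is uniform in $z$. Together with (13), it implies $N\le2J^{CL}$.

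By (6), $J\le m^C+C\log N$. If $\log N\ge m$, these inequalities give $\log N\le C(\log\log N)^2$, which is impossible for large $m$. Hence $J\le m^C$ and $\log N\le CL^2$. Substitution in (12) yields
$$|\Lambda(e^{qt})|\le e^{CL^2}m^{x_1t}\qquad\text{for all }t\ge0.\tag{17}$$

**Step 4: The sink loses its attention.** Choose a fixed integer $k$ such that $\Delta=\gamma/k\le D$ and $x_1(\gamma+\Delta)<1$. Put $\zeta=2m^{x_1\Delta}$ and use the variable $\xi=e^{q\Delta}/\zeta$. All queries have $0<\xi<1/2$. By (17), the moments $\nu_n=\Lambda(\xi^n)$ satisfy $|\nu_n|\le e^{CL^2}2^{-n}$.

For a power series $f=\sum_nf^{[n]}\xi^n$, define $\Lambda'f=\sum_{n\le T}f^{[n]}\nu_n$. We can choose $T=O(L^2)$ so that
$$|\Lambda f-\Lambda'f|\le1/m\tag{18}$$
whenever $f$ is holomorphic and bounded by $4$ on $|\xi|\le1$.

Consider the real polynomial $Q(t)=\Lambda'[1/(1+t\xi)]$, of degree at most $T$, and put $M_*=\max_{[0,1/2]}|Q|$. The divided difference of $1/(1+t\xi)$ at $t_0,\dots,t_n$ is $(-\xi)^n/\prod_{l=0}^n(1+t_l\xi)$. Take $l+1$ nodes equal to $t$ and the others equal to $0$. The mean-value formula for divided differences and Markov's inequality give
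$$\left|\Lambda'\frac{\xi^n}{(1+t\xi)^{l+1}}\right|\le(4T^2)^nM_*\qquad(0\le l\le n,\ \ 0\le t\le1/2).\tag{19}$$

Now place $a\le m/2$ competitors at gap $\gamma$ and the others at gap $\gamma+\Delta$. In one head, the second group receives total attention
$$f_a=\frac1{1+t_a\xi+\beta_a\xi^{k+1}},\qquad t_a=\frac{a\zeta}{m-a},\qquad\beta_a=\frac{\zeta^{k+1}}{m-a}.$$
There is a constant $\kappa_1>0$ such that $\beta_a\le m^{-\kappa_1}$ and consecutive $t_a$ differ by at most $m^{-\kappa_1}$. The sequence $t_a$ starts at $0$ and passes $1/2$. Keep only those $a$ with $t_a\le1/2$. For these, (18) applies to $f_a$.

Expand $f_a$ in powers of $\beta_a$. Only finitely many terms contribute to $\Lambda'f_a$, and (19) gives
$$|\Lambda'f_a-Q(t_a)|\le M_*\sum_{l\ge1}\big(\beta_a(4T^2)^{k+1}\big)^l=o(1)M_*.\tag{20}$$
Robustness gives $|\Lambda f_a|\le2\varepsilon<1$. Thus $|Q(t_a)|\le2+o(1)M_*$ at every retained point. Markov's inequality between these points gives
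$$M_*\le2+o(1)M_*+4T^2m^{-\kappa_1}M_*,$$
so $M_*\le3$.

Finally, take $a=0$. The sink's attention in one head is $1-f_0$, and $\Lambda1=Q(0)$. By (18) and (20), its effective attention is
$$\Lambda(1-f_0)=Q(0)-\Lambda'f_0+O(1/m)=o(1).$$
Robustness requires it to be at least $1-2\varepsilon>0$. This contradiction rules out (6). □

## D Proofs of Theorems 4.1 and 5.1

*Proof of Theorem 5.1.* If $2\rho\ge\gamma_0$, the sink and all competitors can have the same key. Every coordinate of $w$ then equals one number $a$. Hence $\|w-e_0\|_1=|a-1|+m|a|\ge1>2\varepsilon$, which proves (i).

For (ii), let $k$ be the centre of $\mathcal C$, so that $\|k_s-k\|=\gamma_0+\sigma$. Put $v=(k_s-k)/\|k_s-k\|$, and choose $v^*$ of dual norm one with $\langle v^*,v\rangle=1$.

For admissible keys, the gaps $\langle v^*,b_0-b_i\rangle$ lie in $[\gamma,\Gamma]$ and differ by at most $D$. Multiplying the scalar queries of Proposition 3.1 by $\tau v^*$ gives the upper bounds.

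Conversely, take $b_0=k_s+\alpha v$ and $b_i=k+\beta_iv$, with $|\alpha|\le\rho$ and $|\beta_i|\le\sigma+\rho$. Then $b_0-b_i=g_iv$, and every admissible scalar vector $g$ arises in this way. Any robust layer therefore restricts to a robust scalar layer, with queries $\langle q_j,v\rangle/\tau$ and the same weights. Proposition 3.3 gives the lower bounds. Part (iii) follows by substitution in (2). □

*Proof of Theorem 4.1.* For the upper bounds, convex separation gives a unit functional $v^*$ with $\langle v^*,b_0-b_i\rangle\ge\gamma$ for all admissible keys. Boundedness gives a fixed $\Gamma>\gamma$ above all these gaps. Use the scalar model with $D=\Gamma-\gamma$. Since $\omega(x)\le1/x$ for $x>0$, we have $\eta(r)\le\frac12\log(1/(\gamma r))$.

If $h>0$, every $r\in(e^{-2h}/\gamma,1/\gamma)$ has $\eta(r)<h$. Proposition 3.1 then gives a robust layer of norm at most $r\tau L$, with both $H$ and $\log\|c\|_1$ at most $H_m$. If $h=0$, use one head of norm $(\tau/\gamma)\log(m/\varepsilon)$ and weight $1$. This proves (iii) and the upper bounds in (i) and (ii).

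For the lower bounds, replace $\mathcal C$ by its nearest point to $k_s$. Robustness is preserved. The exponent $\eta$ of Theorem 5.1 with $\sigma=0$ is strictly decreasing. The condition $h\le\operatorname{artanh}(2\rho/\gamma_0)$ is equivalent to $e^{-2h}/\gamma\ge1/(\gamma_0+2\rho)$, so $\eta(e^{-2h}/\gamma)=h$. Hence $\eta(r)>h$ for every $0<r<e^{-2h}/\gamma$. For large $m$, every robust layer of norm at most $r\tau L$ must then have both $H>H_m$ and $\log\|c\|_1>H_m$. □

## E Proof of Proposition 5.3

*Proof.* (i) Every attention vector lies on the line through $e_0$ and the uniform distribution on the competitors. The zero query and a small separating query give two distinct points of this line. An affine combination of them equals $e_0$.

(ii) Choose a unit separating functional $v^*$. The competitor scores $\langle v^*,b_i\rangle$ lie in a fixed interval $[\beta_-,\beta_+]$ of positive length, and $\langle v^*,b_0\rangle\ge\beta_++\gamma$. With $t=R/(\tau n)$, set
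$$\mathcal K(b)=\left(\frac{e^{t\langle v^*,b\rangle}-e^{t\beta_-}}{e^{t\beta_+}-e^{t\beta_-}}\right)^n.$$
This expands into $n+1$ exponentials of the required form. It lies in $[0,1]$ on competitors. By convexity of the exponential, it is at least $(1+\gamma/(\beta_+-\beta_-))^n$ on the sink. This exceeds $m/\varepsilon$ for some $n=O(\log m)$.

(iii) Rescale so that $\tau=1$. Let $b_1$ be the key near $1$, let $e_1$ be its coordinate vector, and put $g=b_1-b_0\in[1-2\rho,1+2\rho]$. Divide each softmax term by $e^{qb_1}$ and expand the denominator geometrically. For large $q$ and every integer $j\ge1$,
$$p(jq)=e_1+e^{-jqg}(e_0-e_1)+\sum_\nu v_\nu e^{-jqt_\nu}.$$
The vectors $v_\nu$ and exponents $t_\nu\ge2-4\rho$ do not depend on $j$ or $q$. For fixed $m$, we have $\sum_\nu\|v_\nu\|_1e^{-qt_\nu}=O(e^{-q(2-4\rho)})$, uniformly over admissible keys.

Choose $T\in(1+2\rho,2-4\rho)$, and put $H=\lceil e^{qT}\rceil$, $q_j=jq$ and $c_j=(-1)^{j-1}\binom Hj$. Then
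$$\Phi(t):=\sum_{j=1}^Hc_je^{-jqt}=1-(1-e^{-qt})^H$$
satisfies $\Phi(0)=1$ and $0\le\Phi(t)\le He^{-qt}$ for $t\ge0$. Also, $\Phi(g)\to1$ uniformly as $q\to\infty$. Therefore
$$w=e_1+\Phi(g)(e_0-e_1)+O(He^{-q(2-4\rho)})\longrightarrow e_0$$
uniformly over admissible keys. □

## F Related Work

**Sinks and logit scaling.** The closest work is Anonymous (2026), from which we take the uncertainty model and the benchmark (1). Veličković et al. (2025) prove that bounded logits disperse attention. Chen et al. (2025) identify logarithmic scaling as critical in a simplified attention model. Yang et al. (2024) simulate hard attention by scaling the temperature. These results concern the sharpness of individual heads. They do not limit what unrestricted signed combinations can achieve.

**Head-count lower bounds.** Yu et al. (2025) study retrieval tasks with too few heads, under bounds on the weights. Rajaraman et al. (2026) bound the head complexity of Boolean functions by clearing softmax denominators. Usami et al. (2026) study the converse problem of fusing several heads into one. Our target needs only one head when its norm is unrestricted, so the obstruction here is the norm bound. We know of no earlier matching bounds on the trade-off between that bound, the head count and worst-case key error.

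**Zeros and extrapolation.** Interpolating partition functions through zero-free regions is the method of Barvinok (2016). Sao (2026) uses softmax zeros to bound Taylor radii in optimization. Recovery of bounded analytic functions with Blaschke products is classical (Osipenko, 1976), and Trefethen (2020) quantifies the exponential cost of continuation along a strip. Appendix B applies these ideas to the region determined by the key uncertainty. The last step of Appendix C uses Markov's inequality in the style of Nisan and Szegedy (1994). The main new ingredient is the converse in Steps 1–3 of that appendix, which shows that the zeros obstruct every layer, whatever its weights.
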